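\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\Nor}{\mathcal N}

\title{Tests of independence based on adjacent ranks:\\ the exact power envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bickel (2022) showed that tests of independence built continuously from the empirical process of adjacent ranks, Chatterjee's test among them, have no power against contiguous alternatives. We determine how much power this process can give. We record it on a grid that omits $D$ of the $n$ possible rank values, and allow every measurable test. All such tests are powerless against contiguous alternatives if and only if $D\to\infty$. In smooth copula models, on equally spaced grids of vanishing mesh, the detection threshold is $D^{1/4}n^{-1/2}$, and we find the exact limiting power of the best test at that threshold. For grids with $o(n)$ points a serial rank statistic is optimal, and Chatterjee's statistic is not.
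\end{abstract}

\section{Introduction}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be an i.i.d.\ sample with continuous margins, and let $r_i$ be the rank of the $Y$ that accompanies the $i$th smallest $X$. Chatterjee's coefficient \cite{Cha},
\[
\hat C_n=1-\frac{3}{n^2-1}\sum_{i=1}^{n-1}|r_{i+1}-r_i|,
\]
estimates the dependence measure of Dette, Siburg and Stoimenov \cite{DSS}. It gives a consistent test of the hypothesis $H$ that $X$ and $Y$ are independent. Shi, Drton and Han \cite{SDH} and Cao and Bickel \cite{CB} found that this test misses alternatives at distance $n^{-1/2}$. Bickel \cite[Theorem 2.3]{Bic} traced the failure to the process
\[
S_n(v,v')=\sqrt n\Big(\frac1{n-1}\sum_{i=1}^{n-1}\ind(r_i\le nv,\ r_{i+1}\le nv')-vv'\Big).
\]
He proved that $S_n$ is asymptotically independent of the score statistic whenever the score has conditional mean zero given each variable. Continuous functionals of $S_n$ therefore have no local power.

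Sharper results are known for particular statistics. Auddy, Deb and Nandy \cite{ADN} showed that the threshold of $\hat C_n$ is $n^{-1/4}$. Lin and Han \cite{LH} lowered it by using more neighbours. Azadkia and Dette \cite{AD} found the threshold of a kernel estimator, and Cai, Guo and Zhu \cite{CGZ} found those of the Lin--Han statistic and of its analogues on regular graphs. These results do not say what the best use of $S_n$ can achieve.

That question needs some care. The jumps of $S_n$ list all the pairs $(r_i,r_{i+1})$, and so determine the whole permutation. Even Spearman's coefficient is a function of $S_n$. We therefore specify the resolution at which $S_n$ is recorded, and place no restriction on the test. Suppose $S_n$ is recorded at the points $(a/K,b/K)$, with $K\to\infty$ and $n-K\to\infty$. Our main result, Theorem \ref{thm:env}, says that in a smooth copula model with parameter $\theta$ and score $\ell$, the best level $\alpha$ test has local power
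\begin{equation}\label{eq:main}
\Phi\Big(\frac{n\theta^2\,\|\Sigma\|}{\sqrt{n-K}}-z_\alpha\Big)+o(1),
\qquad \Sigma(v,v')=\int_0^1\ell(u,v)\ell(u,v')\,du .
\end{equation}
Here $\|\cdot\|$ is the $L_2$ norm and $z_\alpha=\Phi^{-1}(1-\alpha)$. For instance, merely rounding each rank up to an even number, before the adjacent pairs are counted, moves the threshold of the best test from $n^{-1/2}$ to $n^{-1/4}$. We also prove a finite sample bound for arbitrary grids (Theorem \ref{thm:tv}). It yields a necessary and sufficient condition for Bickel's conclusion to hold for all measurable tests (Theorem \ref{thm:contig}).

The alternatives in \eqref{eq:main} are not contiguous to $H$ in the full sample, so the usual argument through Le Cam's third lemma is not available. We average the likelihood over rearrangements of the sample that leave the recorded process unchanged. Such rearrangements are Euler trails. They appear in the work of Diaconis and Freedman \cite{DF} on Markov chains and of Arratia et al.\ \cite{ABCS} on DNA sequencing, and Creed and Cryan \cite{CC} computed the first two moments of their number in random digraphs. A related loss of information is known for symmetric functions of spacings \cite{SR}. Han and Niles-Weed \cite{HN} give second moment bounds for data whose order is forgotten entirely.

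Section 2 introduces the rearrangements and proves the bounds. Section 3 finds the envelope and compares $\hat C_n$ with it. Three lemmas are proved in the appendices.

\section{Tests based on adjacent ranks}

\subsection{Definitions}

Partition $\{1,\dots,n\}$ into nonempty \emph{cells} $I_1,\dots,I_K$, and put
\[
N_{ab}=\#\{i<n:\ r_i\in I_a,\ r_{i+1}\in I_b\},\qquad D=n-K.
\]
When the cells are intervals, knowing the matrix $N$ is the same as knowing $S_n$ on the grid formed by their right endpoints divided by $n$. The \emph{regular grid} has $I_a=\{j:\lceil Kj/n\rceil=a\}$. A \emph{test based on $N$} is any function of $N$ with values in $[0,1]$. It may depend on $n$ and on the alternative.

Except in Theorem \ref{thm:contig}(i), we assume the following.

\medskip
\noindent\textbf{(S)} For $|\theta|\le\theta_0$, the pair $(X,Y)$ has continuous margins and copula density $p_\theta=1+\theta\ell_\theta$. The functions $\ell_\theta$ are bounded in $C^1([0,1]^2)$ and converge in that space to some $\ell\ne0$ as $\theta\to0$.

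\medskip
\noindent
The Farlie--Gumbel--Morgenstern, Frank, Plackett and Ali--Mikhail--Haq families satisfy (S) near independence. Call a function on $[0,1]^2$ \emph{centred} if its integral in each variable vanishes. Each $\ell_\theta$ is centred. So are $\Sigma$ and
\[
\Gamma(u,u')=\int_0^1\ell(u,v)\ell(u',v)\,dv ,
\]
and $\|\Gamma\|=\|\Sigma\|>0$.

We write $P_\theta^N$ for the law of $N$, and $f_N=dP^N_\theta/dP_0^N$. Constants $c,C$ may depend on the model.

It is convenient to index the observations by their $Y$ ranks. Let $v_1<\dots<v_n$ be the ordered probability integral transforms of the $Y$'s, and let $U_j$ be the transform of the $X$ that accompanies $v_j$. We call $v_j$ the \emph{label} of $j$. The law of the labels does not depend on $\theta$, and
\begin{equation}\label{eq:model}
\text{given the labels, the $U_j$ are independent with densities } p_\theta(\cdot,v_j).
\end{equation}
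Listing the indices in increasing order of $U_j$ gives $r_1,\dots,r_n$. The next subsection uses only \eqref{eq:model}, so it applies to any law of the labels.

Let $\sigma$ be the cyclic permutation $(0\ r_1\ \cdots\ r_n)$ of $\{0,\dots,n\}$. Let $G$ be the group of permutations that fix $0$ and map each cell to itself. Since $N_{ab}=\#\{j\in I_a:\sigma j\in I_b\}$, knowing $N$ is the same as knowing the double coset $G\sigma G$. A permutation with just one cycle will be called a \emph{full cycle}.

\subsection{Random rearrangements associated with $N$}

Mark $2m$ independent uniform points of $(0,1)$, grouped in $m$ pairs. A traveller starts at $0$ and moves to the right at unit speed. At each marked point it jumps to the partner of that point and continues to the right, until it reaches $1$. The configuration is \emph{traversable} if all $2m+1$ subintervals are covered. By the Harer--Zagier formula \cite{HZ}, this has probability $1/(m+1)$ for even $m$, and probability $0$ for odd $m$.

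For a traversable configuration let $\tau(t)$ be the position at time $t$, taken right continuous. The map $\tau$ preserves Lebesgue measure. The next lemma, proved in Appendix A, says that it mixes about as well as a uniform shuffle of the subintervals.

\begin{lemma}\label{lem:iet}
Let $m$ be even and condition on traversability. For a centred $F\in C^1([0,1]^2)$ put $\xi_m(F)=\sqrt m\int_0^1F(\tau(t),t)\,dt$.
\begin{enumerate}
\item[(i)] For every $\lambda$, $E\exp(\lambda|\xi_m(F)|)$ is bounded uniformly over $m$ and over $F$ with $\|\partial_2F\|_\infty\le1$.
\item[(ii)] For fixed $F$, $\xi_m(F)\dto\Nor(0,\|F\|^2)$ as $m\to\infty$.
\end{enumerate}
\end{lemma}

To apply the lemma we need marked points that stay uniform under the alternative. We obtain them by splitting the density, as in Nummelin's construction for Markov chains \cite{Num}. Suppose $2|\theta|\|\ell_\theta\|_\infty\le1$. Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ uniform on $\{0,2\}$ and independent of the labels. Given $(v,\zeta)$, let $U$ have density
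\[
L(U)=\prod_{j=1}^n\big(1+\zeta_j\theta\ell_\theta(U_j,v_j)\big).
\]
Averaging over $\zeta$ gives back \eqref{eq:model}. From now on $P_\theta$ is the joint law of $(v,\zeta,U)$.

Fix $\lceil D/2\rceil$ disjoint pairs of indices, each inside a cell. This is possible because $\sum_a\lfloor |I_a|/2\rfloor\ge D/2$. Call one of these pairs \emph{neutral} if $\zeta$ vanishes at both of its members. The number $m$ of neutral pairs is $\mathrm{Bin}(\lceil D/2\rceil,1/4)$. For a set $J$ of neutral pairs let $h_J$ be the product of their transpositions. The $h_J$ form a subgroup $G_\zeta$ of $G$.

The permutation $h_J\sigma$ is a full cycle exactly when the points $U_j$ belonging to the pairs in $J$ form a traversable configuration. Let $Z\ge1$ be the number of such $J$, and put
\[
w=(m+1)2^{-m}Z .
\]
Let $e_j$ be the length of the gap to the right of $U_j$, where $U_0=0$. The pair $(\sigma,e)$ determines $U$. Let $\mathcal F$ be the $\sigma$-field generated by $v,\zeta,e$ and the coset $G_\zeta\sigma$. Both $N$ and $w$ are $\mathcal F$-measurable, and the likelihood ratio on $\mathcal F$ is $f=E_0[L\mid\mathcal F]$.

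\begin{proposition}\label{prop:second}
\begin{enumerate}
\item[(i)] $E_\theta w=1$, and $P_\theta(w\le\delta)\le2\delta$ for all $\delta>0$.
\item[(ii)] Let $\Gamma_n(u,u')=n^{-1}\sum_j\zeta_j^2\ell_\theta(u,v_j)\ell_\theta(u',v_j)$. Then
\[
E_0[wf^2]\le E\exp\Big(n\theta^2\int_0^1\Gamma_n(\tau(t),t)\,dt\Big).
\]
On the right, given $(v,\zeta)$, the variable $m'+1$ is $\mathrm{Bin}(m+1,1/2)$ conditioned to be odd, and $\tau$ comes from $m'$ uniform pairs conditioned to be traversable.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Given $\zeta$, the points of the neutral pairs are independent and uniform for every $\theta$. Hence
\[
E_\theta[Z\mid\zeta]=\sum_{k\text{ even}}\binom mk\frac1{k+1}=\frac{2^m}{m+1}.
\]
If $m=0$ then $w=1$. Otherwise $\sigma$ induces a uniform full cycle on the $2m$ members of the neutral pairs, and $Z$ is the number of full cycles in its $G_\zeta$-coset. There are $(2m)!/2^m$ cosets and $(2m-1)!$ full cycles. So $P_\theta(Z\le z\mid\zeta)\le 2mz/2^m$, which gives the bound.

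(ii) Under $P_0$ the cycle $\sigma$ is uniform and independent of $(v,\zeta,e)$. For traversable $J$, the vector determined by $(h_J\sigma,e)$ is $U^J=(\tau_J^{-1}U_j)_j$, where $\tau_J$ is the traveller's map for $J$. Thus $Zf=\sum_JL(U^J)$, the sum being over traversable $J$, and
\[
E_0[Zf^2]=E_0[ZfL]=E_0\sum_JL(U)L(U^J).
\]
Condition on $v$, $\zeta$ and the points of the neutral pairs, and integrate out the other $U_j$. Since $\ell_\theta$ is centred, the term for $J$ becomes
\[
\prod_j\Big(1+\zeta_j^2\theta^2\int_0^1\ell_\theta(\tau_J(t),v_j)\ell_\theta(t,v_j)\,dt\Big).
\]
The factors are nonnegative, so we may apply $1+x\le e^x$ to each. Finally, the sets $J$ of even size $k$ carry total weight $(m+1)2^{-m}\binom mk/(k+1)=2^{-m}\binom{m+1}{k+1}$.
\end{proof}

Binomial tail bounds give $P(m'\le D/32)\le Ce^{-cD}$, and $m'/D\to1/16$ in probability if $D\to\infty$. The functions $\Gamma_n$ are centred and bounded in $C^1$. Use Lemma \ref{lem:iet}(i) when $m'>D/32$, and the bound $|\Gamma_n|\le C$ otherwise. For every $\lambda$ this gives
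\begin{equation}\label{eq:exp}
E\exp\Big(\lambda\sqrt{D+1}\,\Big|\int_0^1\Gamma_n(\tau(t),t)\,dt\Big|\Big)\le C_\lambda .
\end{equation}

\subsection{Local power against $H$}

\begin{theorem}\label{thm:tv}
Under (S) there is a constant $C$ such that, for all $n$, all $|\theta|\le\theta_0$ and all partitions,
\[
\|P^N_\theta-P^N_0\|_{TV}\le C\Big(\frac{n\theta^2}{\sqrt{D+1}}\Big)^{1/3}.
\]
In particular, if $\theta_n=o\big((D+1)^{1/4}n^{-1/2}\big)$, the power of every test based on $N$ equals its size up to a uniform $o(1)$.
\end{theorem}

\begin{proof}
Put $\eta=n\theta^2/\sqrt{D+1}$. We may assume that $\eta$ is small and positive. Since $\theta^2\le\eta$, the construction above applies. By Proposition \ref{prop:second}, by \eqref{eq:exp}, and by the inequality $e^{\eta x}-1\le\eta(e^x-1)$,
\[
E_0[w(f-1)^2]=E_0[wf^2]-1\le C\eta .
\]
Therefore
\[
E_0|f-1|\le P_0(w\le\delta)+P_\theta(w\le\delta)+(C\eta/\delta)^{1/2}\le4\delta+(C\eta/\delta)^{1/2}.
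\]
Take $\delta=\eta^{1/3}$, and recall that $N$ is $\mathcal F$-measurable.
\end{proof}

For contiguous alternatives, quadratic mean differentiability is enough.

\begin{theorem}\label{thm:contig}
Let $\theta_n=t/\sqrt n$.
\begin{enumerate}
\item[(i)] Let $D\to\infty$. Consider any family of Lebesgue densities that is differentiable in quadratic mean at $\theta=0$, where $H$ holds. Then $\|P_{\theta_n}^N-P_0^N\|_{TV}\to0$ for every $t$.
\item[(ii)] Let $D$ stay bounded, assume (S), and let $\alpha,\epsilon\in(0,1)$. For large $t$ there are level $\alpha$ tests based on $N$ whose power at $\theta_n$ eventually exceeds $1-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $u,v$ be the probability integral transforms of $x,y$ under $\theta=0$. Approximate the score within $\epsilon$ in $L_2$ by a polynomial $a(u)+b(v)+\ell(u,v)$, where $a,b$ have mean zero and $\ell\neq0$ is centred. Multiply the null density by
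\[
(1+\theta a(u))(1+\theta b(v))\Big(1+\theta\ell\Big(u+\theta\int_0^ua,\ v+\theta\int_0^vb\Big)\Big).
\]
The resulting family has copula density $1+\theta\ell$, so Theorem \ref{thm:tv} applies to it. Its score is the approximating polynomial. By the Hellinger bound for product measures, the sample laws of the two families at $\theta_n$ differ in total variation by at most $|t|\epsilon+o(1)$. Let $\epsilon\to0$.

(ii) Choose $(u,v)$ with $\int_0^u\int_0^v\ell\ne0$. Under $\theta_n$ the empirical copula process at $(u,v)$ is asymptotically normal, with mean $t\int_0^u\int_0^v\ell$ and a variance free of $t$ \cite[Proposition 2.1 and Lemma 2.1]{Bic}. Now $|G|\le(D+1)!$ is bounded. So for large $t$ there is a rank test of level $\alpha/|G|^2$ with the required power. Reject whenever some permutation compatible with $N$ lies in its critical region. At most $|G|^2$ permutations share a value of $N$, so the new test has level $\alpha$.
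\end{proof}

\noindent\textbf{Remark.} Part (i) contains Bickel's theorem, and drops his condition on the score. On the regular grid with $K=\lceil n/2\rceil$, the process $S_n$ is uniformly within $O(n^{-1/2})$ of a function of $N$. Suppose that a function of $N$ and the standardized score statistic have a joint null limit $(T,W)$. Part (i) and the third lemma give $E[\varphi(T)e^{tW-t^2/2}]=E\varphi(T)$ for all $t$ and all bounded continuous $\varphi$. Hence $T$ and $W$ are independent.

\section{The power envelope}

For the regular grid write $\bar\jmath=\lceil Kj/n\rceil/K$, and let
\[
T_n=\frac1{\sqrt n}\sum_{i=1}^{n-1}\big(\Sigma(\bar r_i,\bar r_{i+1})-E_0\Sigma(\bar r_i,\bar r_{i+1})\big).
\]
This is a function of $N$.

\begin{theorem}\label{thm:env}
Assume (S), and use the regular grid with $K\to\infty$ and $D=n-K\to\infty$. Let $n\theta_n^2/\sqrt D\to\kappa\in(0,\infty)$, and put $\mu=\kappa\|\Sigma\|$. Then, under $H$,
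\[
\log f_N\dto\Nor(-\mu^2/2,\mu^2).
\]
Consequently the largest power at $\theta_n$ of a level $\alpha$ test based on $N$ converges to $\Phi(\mu-z_\alpha)$.

If also $K=o(n)$, then $\log f_N=\kappa T_n-\mu^2/2+o_p(1)$ under $H$, and the test that rejects when $T_n>z_\alpha\|\Sigma\|$ attains this limit.
\end{theorem}

We first find the likelihood ratio on $\mathcal F$ in a slightly modified model, and then average it down to $N$. Throughout, $\theta=\theta_n$, $D\to\infty$ and $\kappa_n=n\theta^2/\sqrt D\to\kappa$.

\subsection{A model with tied labels}

Suppose that all cells have size at most a fixed $s$. Constants may now depend on $s$. In the \emph{tied model}, $V_1,\dots,V_K$ are i.i.d.\ uniform, $v_j=V_a$ for $j\in I_a$, and \eqref{eq:model} holds. Put
\[
\omega=\log D,\qquad M=\lceil \omega n/D\rceil .
\]
For a permutation $\pi$ of $\{0,\dots,n\}$ define a $K\times K$ matrix with zero diagonal by
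\[
B_{ab}(\pi,\zeta)=\sum_{i\in I_a}\sum_{j\in I_b}\zeta_i\zeta_j\,\ind\big(j\in\{\pi i,\pi^2i,\dots,\pi^Mi\}\big),\qquad a\ne b .
\]
With $\mathbf 1$ the vector of ones, let
\[
A^*=\frac1{|G_\zeta|}\sum_{h\in G_\zeta}(B+B^{\top})(h\sigma,\zeta),\qquad
A=\frac1{|G|}\sum_{h\in G}(B+B^{\top})(h\sigma,\mathbf 1).
\]
The matrix $A^*$ is $\mathcal F$-measurable. The matrix $A$ is a function of $N$, because $B(\cdot,\mathbf 1)$ is invariant under conjugation by $G$. Both are \emph{sparse}, by which we mean symmetric, with entries $O(1)$ and absolute row sums $O(M)$.

For symmetric matrices write
\[
\langle \Omega,\Omega'\rangle=\frac D{n^2}\sum_{a<b}\Omega_{ab}\Omega'_{ab},\qquad
\Lambda(\Omega)=\theta^2\sum_{a<b}\Omega_{ab}\Sigma(V_a,V_b).
\]
Given $(U,\zeta)$ the $V_a$ are independent. Under $P_0$ they are uniform. Under $P_\theta$ their densities are $1+\theta\psi_a+O(\theta^2)$, where $\psi_a=\sum_{i\in I_a}\zeta_i\ell_\theta(U_i,\cdot)$. Put
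\begin{equation}\label{eq:R}
R_{ab}=\iint\psi_a(v)\Sigma(v,v')\psi_b(v')\,dv\,dv' .
\end{equation}
Finally let $d\bar P_0=w\,dP_0$ and $d\bar P_\theta=w\,dP_\theta$. As $w$ is a function of $(U,\zeta)$, this weighting does not change the conditional law of $V$. The next two lemmas are proved in Appendices B and C.

\begin{lemma}\label{lem:lln}
The following limits hold in probability.
\begin{enumerate}
\item[(i)] Under $P_0$, $\langle A,A\rangle\to1$.
\item[(ii)] Under each of $P_0,\bar P_0,\bar P_\theta$, we have $\langle A^*,A^*\rangle\to32$ and $\langle A^*,R\rangle\to32\|\Sigma\|^2$.
\item[(iii)] Under $P_0$, $\langle\Omega,A^*-A\rangle\to0$ whenever $\Omega$ has entries $O(1)$ and is conditionally independent of $(\sigma,\zeta)$ given $N$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:clt}
Let $\Omega$ be a nonrandom sparse matrix with $\langle\Omega,\Omega\rangle\to x$. Let the $V_a$ be independent with densities $1+\theta\psi_a+O(\theta^2)$, for some uniformly bounded nonrandom functions $\psi_a$, and define $R$ by \eqref{eq:R}. Then
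\[
\Lambda(\Omega)-\kappa_n^2\langle\Omega,R\rangle\dto\Nor(0,x\mu^2).
\]
\end{lemma}

\begin{proposition}\label{prop:tied}
In the tied model, under $P_0$, $\Lambda(A)\dto\Nor(0,\mu^2)$, and the likelihood ratio of $(V,N)$ is $\exp(\Lambda(A)-\mu^2/2)+o_p(1)$.
\end{proposition}

\begin{proof}
Write $\Lambda=\Lambda(A)$ and $\Lambda^*=\Lambda(A^*)$.

\emph{The likelihood ratio on $\mathcal F$.} By the uniform law of large numbers, $\Gamma_n\to2\Gamma$ in $C^1$ in probability. The exponent in Proposition \ref{prop:second}(ii) is $(n\theta^2/\sqrt{m'})\,\xi_{m'}(\Gamma_n)$, and $n\theta^2/\sqrt{m'}\to4\kappa$. By Lemma \ref{lem:iet}, the exponent converges in law to $\Nor(0,64\mu^2)$. Uniform integrability follows from \eqref{eq:exp}, and so
\[
\limsup\bar E_0f^2\le e^{32\mu^2}.
\]

Apply Lemma \ref{lem:clt} conditionally on $(U,\zeta)$, and use Lemma \ref{lem:lln}(ii). Let $W\sim\Nor(0,32\mu^2)$. We find that $\Lambda^*\dto W$ under $P_0$ and $\bar P_0$, and that $\Lambda^*\dto W+32\mu^2$ under $\bar P_\theta$. Put $\varphi_y(x)=\min(y,e^{x-16\mu^2})$. Since $\bar E_0[f\varphi_y(\Lambda^*)]=\bar E_\theta\varphi_y(\Lambda^*)$,
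\begin{align*}
\limsup\bar E_0\big(f-\varphi_y(\Lambda^*)\big)^2
&\le e^{32\mu^2}-2E\varphi_y(W+32\mu^2)+E\varphi_y(W)^2\\
&=E\big(e^{W-16\mu^2}-\varphi_y(W)\big)^2 .
\end{align*}
Letting $y\to\infty$ shows that $f-\exp(\Lambda^*-16\mu^2)\to0$ in $\bar P_0$-probability. The same holds under $P_0$, because $P_0(\cdot)\le2\delta+\bar P_0(\cdot)/\delta$ for every $\delta$. Both $f$ and its limit law have mean one, so $f$ is uniformly integrable under $P_0$. Hence
\begin{equation}\label{eq:L1}
\lim_{y\to\infty}\limsup_nE_0|f-\varphi_y(\Lambda^*)|=0 .
\end{equation}

\emph{Averaging down to $(V,N)$.} Work under $P_0$. Take a conditionally independent copy of $(\sigma,\zeta)$ given $N$, independent of $V$, and let $A^{**}$ be the matrix $A^*$ computed from the copy. By Lemma \ref{lem:lln}, the Gram matrix of $A$, $A^*-A$ and $A^{**}-A$ tends to $\mathrm{diag}(1,31,31)$. By Lemma \ref{lem:clt} and the Cram\'er--Wold device, $\Lambda$, $\Lambda(A^*-A)$ and $\Lambda(A^{**}-A)$ converge jointly to independent centred normal variables with variances $\mu^2,31\mu^2,31\mu^2$.

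The last two are conditionally i.i.d.\ given $(V,N)$. Expanding the square therefore gives
\[
E_0\Big|E_0\big[e^{it(\Lambda^*-\Lambda)}\mid V,N\big]-e^{-31\mu^2t^2/2}\Big|^2\to0\qquad\text{for every }t.
\]
So the conditional law of $\Lambda^*-\Lambda$ converges weakly, in probability, to that of $W'\sim\Nor(0,31\mu^2)$. As $\varphi_y$ is bounded and Lipschitz,
\[
E_0[\varphi_y(\Lambda^*)\mid V,N]=\tilde\varphi_y(\Lambda)+o_p(1),\qquad \tilde\varphi_y(x)=E\varphi_y(x+W').
\]
As $y\to\infty$, $\tilde\varphi_y(x)$ increases to $e^{x-\mu^2/2}$, locally uniformly. The likelihood ratio of $(V,N)$ is $E_0[f\mid V,N]$, so \eqref{eq:L1} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:env}}

Call a sequence of partitions into intervals of bounded size \emph{balanced} if, for each size $d$, the number of cells of size $d$ inside $[1,xn]$ is $xK_d+O(1)$, uniformly in $x\in[0,1]$. Here $K_d$ is the total number of cells of that size.

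Consider the tied model on a balanced partition. Permute the cells of each size so that their labels increase, carrying the $U_j$ along. For every $\theta$, the permutation used is uniform and independent of the rearranged data. So neither $\Lambda(A)$ nor the likelihood ratio changes. The rearranged data follow \eqref{eq:model} with new labels $\tilde v_j$. The $l$th cell of size $d$ lies at $n(l+O(1))/K_d$, and its label is the $l$th of $K_d$ uniform order statistics. Hence
\begin{equation}\label{eq:labels}
E\sum_j(\tilde v_j-j/n)^2=O(1).
\end{equation}

The true labels $v_j$ satisfy the same bound. Take them independent of $\tilde v$. The squared Hellinger distance between $p_\theta(\cdot,v)$ and $p_\theta(\cdot,v')$ is at most $C\theta^2(v-v')^2$. Thus the law of $(\tilde v,U)$ changes by $O(|\theta|)$ in total variation if $U$ is generated from $v$ instead of $\tilde v$. At $\theta=0$ it does not change at all. Proposition \ref{prop:tied} now gives, for balanced partitions in the true model,
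\begin{equation}\label{eq:bal}
f_N=\exp(\Lambda(A)-\mu^2/2)+o_p(1).
\end{equation}

By passing to subsequences we may assume that $n/K$ is bounded or tends to infinity. The regular grid has cells of sizes $q=\lfloor n/K\rfloor$ and $q+1$, and $\lfloor a(n/K-q)\rfloor$ of the first $a$ cells have the larger size. If $n/K$ is bounded, the grid is therefore balanced, and \eqref{eq:bal} gives the limit law.

Now let $K=o(n)$, so that $\sqrt n\theta^2\to\kappa$. Fix $s\ge2$. Split every cell into $\lfloor q/s\rfloor$ intervals of size $s$ and at most $s$ singletons. This refinement is balanced. Let $N^{(s)}$ and $A^{(s)}$ be its matrices. Its number of omitted values is asymptotic to $n(s-1)/s$, so \eqref{eq:bal} holds for it with $\mu^2s/(s-1)$ in place of $\mu^2$.

Let $A^\circ$ be the off-diagonal part of $N^{(s)}+N^{(s)\top}$. Its entries are integers, $0\le A^\circ\le A^{(s)}$ entrywise, and $\sum_{a<b}A^\circ_{ab}=n-O_p(1)$. By Lemma \ref{lem:lln}(i),
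\[
\sum_{a<b}(A^{(s)}_{ab}-A^\circ_{ab})^2\le\sum_{a<b}(A^{(s)}_{ab})^2-\sum_{a<b}A^\circ_{ab}=\frac n{s-1}+o_p(n).
\]
So in the tied model, before the labels are sorted, $\Lambda(A^{(s)})-\Lambda(A^\circ)$ has conditional mean zero and conditional variance at most $\mu^2/(s-1)+o_p(1)$, given $\sigma$. Moreover
\[
\Lambda(A^\circ)=\theta^2\sum_{i<n}\Sigma(\tilde v_{r_i},\tilde v_{r_{i+1}})+o_p(1).
\]
Given the labels, the sum has mean $n^{-1}\sum_{j\ne k}\Sigma(\tilde v_j,\tilde v_k)$. This is $O_p(1)$, since $\Sigma$ is centred.

Redrawing one $U_j$ removes at most three adjacent pairs and creates at most three. So for any array $\delta$ the Efron--Stein inequality gives
\begin{equation}\label{eq:ES}
\mathrm{Var}_0\sum_{i<n}\delta(r_i,r_{i+1})\le \frac Cn\sum_{j\ne k}\delta(j,k)^2 .
\end{equation}
Take $\delta(j,k)=\Sigma(\tilde v_j,\tilde v_k)-\Sigma(\bar\jmath,\bar k)$. By \eqref{eq:labels} the right side is $O_p(1+n/K^2)=o_p(n)$. Thus $\Lambda(A^\circ)=\kappa T_n+o_p(1)$.

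All this holds for each fixed $s$. If $s\to\infty$ slowly enough, we obtain
\[
f_{N^{(s)}}=\exp(\kappa T_n-\mu^2/2)+o_p(1),\qquad \kappa T_n\dto\Nor(0,\mu^2).
\]
As in \eqref{eq:L1}, $f_{N^{(s)}}$ is approximated in $L_1$ by truncations of this exponential, and these are functions of $N$. Since $f_N=E_0[f_{N^{(s)}}\mid N]$, the same expansion holds for $f_N$.

The statements about power follow from the Neyman--Pearson lemma and Le Cam's first and third lemmas, applied to the laws of $N$. \qed

\subsection{Discussion}

1) The factor $n-K$ has a simple interpretation. An observer who tries to follow the sequence through a cell $I_a$ picks the right exit with probability $1/|I_a|$, and this averages to $K/n$. So pairs at lag $k$ keep a fraction $(K/n)^{k-1}$ of their information $n\theta^4\|\Sigma\|^2$. These fractions sum to $n/(n-K)$.

2) Let $K\to\infty$ and $K=o(n)$. By \eqref{eq:ES}, $\sqrt n\hat C_n$ is a function of $N$ up to $o_p(1)$ under $H$. By \cite{ADN}, its test has power $\Phi(\sqrt{5n/2}\,C(X,Y)-z_\alpha)+o(1)$, where $C(X,Y)$ is the population coefficient. Under (S),
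\[
C(X,Y)\sim6\theta^2\iint k\Sigma,\qquad k(v,v')=\tfrac13-\max(v,v')+\tfrac12(v^2+v'^2).
\]
The kernel $k$ has eigenfunctions $\cos\pi jv$ and eigenvalues $(\pi j)^{-2}$, $j\ge1$, so $\|k\|^2=1/90$. The Pitman efficiency of $\hat C_n$ relative to the best test based on $N$ is therefore
\[
\frac{\big(\iint k\Sigma\big)^2}{\|k\|^2\|\Sigma\|^2}.
\]
This is less than one in every model satisfying (S), since $\Sigma$ is $C^1$ and $k$ is not. For $\ell=\cos(\pi u)\cos(\pi jv)$ it equals $90/(\pi j)^4$. For the Farlie--Gumbel--Morgenstern family, $\ell=(1-2u)(1-2v)$, it equals $9/10$. In that family $T_n$ is equivalent to the rounded version of Bickel's local Spearman statistic $\sum r_ir_{i+1}$, which is thus optimal among all tests based on $N$.

3) Condition (S) excludes unbounded scores, such as that of the Gaussian copula. For these we have proved only Theorem \ref{thm:contig}(i). The exact constant is proved for regular grids. For general grids we have the bound of Theorem \ref{thm:tv}.

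\appendix

\section{Proof of Lemma \ref{lem:iet}}

We follow the traveller and reveal the pairs as it meets them, much as Linial and Nowik \cite{LN} explore a random chord diagram. The conditioning is handled by a character estimate of the kind used by Chmutov and Pittel \cite{CP}.

\begin{lemma}\label{lem:char}
Let $q\to\infty$ through even values, with $\delta\to0$ and $\delta q\to\infty$. Let $\rho$ be a permutation of $q$ points of sign $(-1)^{q/2+1}$, with at most $\delta\sqrt q$ fixed points and at most $\delta^2q$ cycles. Let $h$ be a uniform involution without fixed points. Then the probability $p(\rho)$ that $h\rho$ is a full cycle is $(2+o(1))/q$, uniformly in $\rho$.
\end{lemma}

\begin{proof}
Let $\chi_j$ be the irreducible character of the hook $(q-j,1^j)$, of degree $\binom{q-1}j$. We use three standard facts. The indicator of the full cycles is $q^{-1}\sum_j(-1)^j\chi_j$. Next, $\chi_{q-1-j}=\mathrm{sgn}\cdot\chi_j$. Finally, if $\rho$ has cycle lengths $l_i$, then
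\[
\sum_j\chi_j(\rho)z^j=(1+z)^{-1}\prod_i\big(1-(-z)^{l_i}\big).
\]
Averaging over the conjugacy class of $h$ gives
\[
q\,p(\rho)=\sum_{j=0}^{q-1}(-1)^j\chi_j(\rho)\chi_j(h)\Big/\binom{q-1}j .
\]
By the sign condition, the terms $j$ and $q-1-j$ are equal. The term $j=0$ is $1$. It remains to show that the terms with $1\le j<q/2$ have sum $o(1)$.

The generating function gives $|\chi_j(h)|=\binom{q/2-1}{\lfloor j/2\rfloor}\le\binom{q-1}j^{1/2}$. It also shows that $|\chi_j(\rho)|$ is at most the number of sets of cycles of total length at most $j$. Hence, for $0<z\le1$,
\[
|\chi_j(\rho)|\le\min\big\{2^{\delta^2q},\ z^{-j}\exp(\delta\sqrt q\,z+\delta^2qz^2)\big\}.
\]
Also $\binom{q-1}j\ge((q-1)/j)^j$. For $j\le\delta q$, take $z^2=j/(\delta q)$; the $j$th term is then at most $(2e^4\delta)^{j/2}$ in absolute value. For $\delta q<j<q/2$ it is at most $2^{\delta^2q-j/2}\le2^{-(1/2-\delta)j}$. Both bounds sum to $o(1)$.
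\end{proof}

\paragraph{Reduction.}
Let $P$ be the law of $m$ independent uniform pairs, and let $P^*\le(m+1)P$ be that law conditioned on traversability. For continuous $g$ with $|g|\le1$ and $\int g=0$, put $\beta_g(t)=\sqrt m\int_0^tg(\tau(s))\,ds$. We shall prove two statements under $P^*$.
\begin{enumerate}
\item[(a)] For every $\lambda$, $E^*e^{\lambda|\beta_g(t)|}$ is bounded uniformly in $m,g,t$.
\item[(b)] The finite dimensional laws of $(g,t)\mapsto\beta_g(t)$ converge to centred Gaussian laws with covariance $(t\wedge t'-tt')\int gg'$.
\end{enumerate}
These imply the lemma. Suppose $\|\partial_2F\|_\infty\le1$ and put $g_t=\partial_2F(\cdot,t)$. Writing $F(u,s)=F(u,1)-\int_s^1g_t(u)\,dt$ gives
\[
\xi_m(F)=-\int_0^1\beta_{g_t}(t)\,dt .
\]
Part (i) follows from (a) and Jensen's inequality. By (a), (b) and dominated convergence, the moments of $\xi_m(F)$ converge to those of a centred normal law with variance
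\[
\iiint(t\wedge t'-tt')\,\partial_2F(u,t)\,\partial_2F(u,t')\,dt\,dt'\,du=\|F\|^2 .
\]

To prove (a) and (b) we may take $m$ large. Fix $0<\epsilon\le1/4$ and put $k_*=\lfloor(1-\epsilon^2)m\rfloor$. Constants may depend on $\epsilon$. Call an event \emph{negligible} if its probability is $O(e^{-x\sqrt m})$ for every $x$.

\paragraph{Step 1: the configuration on the time axis.}
Replace each marked point $z$ by $\tau^{-1}(z)$, the time at which the traveller leaves it. This puts the subintervals in the order in which they are covered. Running the traveller on the new configuration restores the original order. The replacement is thus an involution on traversable configurations. Locally it permutes the spacings, so it preserves $P^*$. Probabilities for the pairs of times can therefore be bounded by $m+1$ times those for independent uniform pairs.

Let $t_0<\dots<t_{m-1}$ be the times at which a new pair is first met. They are the ordered minima of the pairs of times. By the Dvoretzky--Kiefer--Wolfowitz inequality, outside a negligible event,
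\begin{equation}\label{eq:times}
\max_{k\le k_*}\big|t_k-1+\sqrt{1-k/m}\big|\le m^{-1/5}.
\end{equation}

Cut the time axis at the first coordinate of every pair of times whose second coordinate exceeds $1-\epsilon/2$. Let $\Delta_i$ be the lengths of the resulting gaps. Under $P$ the cuts are a $\mathrm{Bin}(m,\epsilon/2)$ number of independent uniform points. So the gaps are independent standard exponentials divided by their sum. A $1$-Lipschitz function of such exponentials, here the Euclidean norm, exceeds its mean by $x$ with probability at most $Ce^{-cx}$, in every dimension \cite{BL}. It follows that, for each large fixed $T$ and all large $m$,
\begin{equation}\label{eq:gaps}
P^*\Big(m\sum\Delta_i^2>T^2\Big)\le e^{-cT\sqrt m},\qquad P^*\big(\max\Delta_i>m^{-3/4}\big)\to0,
\end{equation}
with $c$ free of $T$. Let $\mathcal E_T$ be the event that \eqref{eq:times} holds and $m\sum\Delta_i^2\le T^2$.

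\paragraph{Step 2: revealing the pairs.}
First reveal the set of marked points. Under $P$ their matching is uniform. After $k$ pairs have been revealed, $q_k=2(m-k)$ points are still \emph{free}, and the traveller waits at a free point $x$. For a free point $z$, let $\Pi_z$ be the route that leaves $z$ to the right, jumps at revealed pairs, and stops at the first free point or at $1$. Let $\rho_k(z)$ be its endpoint, with the convention that $\rho_k(z)=x$ for the route that ends at $1$. Then $\rho_k$ permutes the free points, and $\rho_0$ is a full cycle.

Now reveal the partner $y$ of $x$. The permutation $\rho_{k+1}$ is obtained from $(x\,y)\rho_k$ by erasing $x$ and $y$ from its cycles. Let $l$ be the length of the cycle of $x$. If $y=\rho_k^d(x)$ with $0<d<l$, this cycle splits into cycles of lengths $d-1$ and $l-d-1$. If $y$ lies in another cycle, of length $l'$, the two merge into one of length $l+l'-2$.

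Call $y$ \emph{fatal} if a length zero results. This means that a route has closed up, and for $k<k_*$ it rules out traversability. The number $\phi_k$ of fatal choices is $2$ if $l\ge3$ and $1$ if $l=2$. If $l=1$ it is the number of other fixed points. After $k$ nonfatal steps, $\rho_k$ has sign $(-1)^{k+1}=(-1)^{q_k/2+1}$, and the conditional probability of traversability is $p(\rho_k)$.

Define a law $\tilde P$ for the set of points and the first $k_*$ steps as follows. The points are uniform. At each step draw $\hat y$ uniformly from the $q_k-1$ free points other than $x$. If $\hat y$ is not fatal, put $y=\hat y$. Otherwise draw $y$ uniformly from the nonfatal points. (If there is none, $\rho_k$ is the identity and we stop. This falls within the negligible event found below.) On these histories,
\begin{equation}\label{eq:density}
\frac{dP^*}{d\tilde P}=(m+1)\,p(\rho_{k_*})\prod_{k<k_*}\Big(1-\frac{\phi_k}{q_k-1}\Big)\le m+1 .
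\end{equation}

Let $c_L$ be the number of cycles of length at most $L$. A merger never increases $c_L$. Let $\nu_L$ be the number of splits that create such a cycle, so that $c_L\le2\nu_L$ throughout, for $L<2m$. At each step the chance of such a split is at most $2L/(q_k-3)\le CL/m$. Hence
\[
\tilde P(\nu_L\ge j)\le(CL/j)^j .
\]
The total number of cycles is at most $2m/L+2\nu_L$. Take $L=1$ and $L=\lceil\sqrt m\rceil$. We see that $\rho_{k_*}$ satisfies the hypotheses of Lemma \ref{lem:char}, with $\delta=(\log m)^{-1/2}$, outside an event that is negligible under both $\tilde P$ and $P^*$. Outside that event the density \eqref{eq:density} is at most $C$.

Call a step \emph{irregular} if $x$ or $y$ lies in a cycle of length at most $2$, or if $y\ne\hat y$. A nonfatal step of the first kind is a merger, and it lowers $c_1+c_2$. So there are at most $4\nu_2$ of these. When $x$ lies in a longer cycle, $y\neq\hat y$ has probability $2/(q_k-1)$. Thus every exponential moment of the number $\nu$ of irregular steps is bounded under $\tilde P$.

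We have $\phi_k=2$ except at $\nu$ steps or fewer, and at those steps $\phi_k\le1+2\nu_1$. Also
\[
\prod_{k<k_*}\frac{q_k-3}{q_k-1}=\frac{q_{k_*}-1}{2m-1}.
\]
By Lemma \ref{lem:char}, the density \eqref{eq:density} tends to $1$ in $\tilde P$-probability. So the two laws of the history have total variation distance $o(1)$.

\paragraph{Step 3: proof of (a).}
After $k$ nonfatal steps, the routes $\Pi_z$ partition the part of $[0,1]$ not yet covered. Put
\[
a_z=\sqrt m\int_{\Pi_z}g,\qquad a^*=\max_z|a_z|,\qquad Q_k=\sum_za_z^2,\qquad \beta_k=-\sum_za_z=\beta_g(t_k).
\]
On $\mathcal E_T$ we have $t_k\le1-\epsilon/2$ for $k\le k_*$. Every cut later than $t_k$ then belongs to an unrevealed pair. So each route occupies a time interval inside one gap, and so does the initial stretch $[0,t_0)$. Hence, on $\mathcal E_T$ and for $k\le k_*$,
\begin{equation}\label{eq:Qbound}
Q_k\le T^2,\qquad \max(a^*,|\beta_0|)\le\sqrt m\max\Delta_i\le T .
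\end{equation}

In one step the traveller covers $\Pi_y$, followed by $\Pi_x$ if $\rho_k(y)=y$. Under $\tilde P$ the conditional mean of $a_{\hat y}$ is $-(\beta_k+a_x)/(q_k-1)$. Let $d_k$ be $a_{\hat y}$ minus this mean. Then
\begin{equation}\label{eq:rec}
\beta_{k+1}=\Big(1-\frac1{q_k-1}\Big)\beta_k+d_k+\eta_k,\qquad
|\eta_k|\le\frac{a^*}{q_k-1}+3a^*\ind(\text{the step is irregular}).
\end{equation}
Summation by parts gives $\max_k|\beta_k|\le|\beta_0|+2\max_k|\sum_{j<k}(d_j+\eta_j)|$.

Stop these sums at $k_*$, or earlier if $Q_k>T^2$. The stopped martingale has increments at most $2T$ and total conditional variance at most $CT^2$. Also $\sum|\eta_k|\le CT(1+\nu)$. By Freedman's martingale form of Bennett's inequality and the bound on $\nu$, every exponential moment of the stopped maximum is bounded under $\tilde P$, uniformly in $m$ and $g$.

Take $\epsilon=1/4$ and $t\le1/2$. On $\mathcal E_T$ we have $t<t_{k_*}$, there is no early stopping, and $|\beta_g(t)|\le\max_k|\beta_k|+2T$. Use the bound $C$ on the density \eqref{eq:density} where it holds, and the bound $|\beta_g|\le\sqrt m$ on the exceptional events. This gives
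\[
E^*e^{\lambda|\beta_g(t)|}\le C_{\lambda,T}+2e^{(\lambda-cT)\sqrt m}.
\]
Choose $T>\lambda/c$. Finally, reflecting $[0,1]$ preserves $P^*$ and reverses the traveller's path. Since $\beta_g(1)=0$, this reduces the case $t>1/2$ to the one just treated.

\paragraph{Step 4: proof of (b).}
Let $\epsilon$ be arbitrary, fix a large $T$, and stop also if $a^*>m^{-1/4}$. By \eqref{eq:gaps}, \eqref{eq:Qbound} and Step 2, we may work under $\tilde P$, and early stopping has probability $o(1)$. By Step 3, $\max_k|\beta_k|=O_p(1)$.

At a regular step, $\Pi_y$ is removed and $\Pi_x$ is attached to the route that ends at $y$. So
\[
Q_{k+1}-Q_k=-a_{\hat y}^2+2a_xa_{\rho_k^{-1}(\hat y)}+O(a^{*2})\ind(\text{the step is irregular}).
\]
The first two terms together have conditional mean
\[
-\frac{Q_k}{q_k-1}+O\Big(\frac{a^{*2}+a^*|\beta_k|}m\Big)
\]
and conditional second moment $O(a^{*2}Q_k/m)$. Summed over $k$, the errors and the martingale part are $o_p(1)$. The law of large numbers for uniform spacings gives $Q_0\to\|g\|^2$. Hence, uniformly in $k\le k_*$,
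\[
Q_k=b_k\|g\|^2+o_p(1),\qquad b_k=\prod_{j<k}\Big(1-\frac1{q_j-1}\Big)=\sqrt{1-k/m}+o(1).
\]

By \eqref{eq:rec}, $\beta_k/b_k=\sum_{j<k}d_j/b_{j+1}+o_p(1)$ uniformly. The conditional variance of $d_j$ is $(b_j\|g\|^2+o_p(1))/(q_j-1)$. So this martingale has increments $O(m^{-1/4})$ and predictable variation $\|g\|^2(b_k^{-1}-1)+o_p(1)$. Polarization gives the covariations for several functions $g$. By \eqref{eq:times}, $b_k=1-t_k+o_p(1)$, and between consecutive $t_k$ the process $\beta_g$ moves by at most $2m^{-1/4}$. The martingale functional central limit theorem now gives Gaussian limits for $t\le t'<1-\epsilon$, with covariance
\[
(1-t)(1-t')\Big(\frac1{1-t}-1\Big)\int gg'=t(1-t')\int gg' .
\]
As $\epsilon$ is arbitrary, (b) follows. \qed

\section{Proof of Lemma \ref{lem:lln}}

Call an index \emph{shared} if its cell has at least two members. There are at most $2D$ shared indices.

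\paragraph{Concentration.}
Measure the change in a matrix by the sum of the absolute changes in its entries. Altering $\pi$ at $O(1)$ points changes $B(\pi,\zeta)$ by $O(M^2)$. If $j$ is not shared, then altering $U_j$ only deletes $j$ from a cycle of $h\sigma$ and inserts it elsewhere, for every $h\in G$. This changes $B$ by $O(M)$. Altering $\zeta_j$ changes one row and column by $O(M)$, and for shared $j$ it may also add or remove one generator of $G_\zeta$. Altering $(U_j,\zeta_j)$ affects just one row and column of the bounded matrix $R$.

So each inner product in (i) and (ii) changes by $O(\omega^2/D)$ when a shared coordinate $(U_j,\zeta_j)$ is altered, and by $O(\omega/n)$ for any other coordinate. By McDiarmid's inequality, under $P_0$ it differs from its mean by more than $\epsilon$ with probability at most
\begin{equation}\label{eq:mcd}
2\exp(-c\epsilon^2D/\omega^4).
\end{equation}
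Now $w\le D+1$ and $E_0L^2\le e^{Cn\theta^2}=e^{O(\sqrt D)}$. By the Cauchy--Schwarz inequality, such deviations also have probability $o(1)$ under $\bar P_0$ and $\bar P_\theta$. For (i) and (ii) it therefore remains to compute the means under $P_0$.

\paragraph{The means of $\langle A,A\rangle$ and $\langle A^*,A^*\rangle$.}
Fix $h_1,h_2\in G$ and a vector $\zeta$ with entries in $[0,2]$, with $\zeta_0=0$. Let $B^l=B(h_l\sigma,\zeta)$. We need the mean over $\sigma$ of
\begin{equation}\label{eq:BB}
\langle B^1+B^{1\top},B^2+B^{2\top}\rangle=\frac D{n^2}\sum_a\sum_{b\ne a}B^1_{ab}(B^2_{ab}+B^2_{ba}).
\end{equation}
The inner sum is always $O(M)$.

Fix $a$. From each $i\in I_a$ follow $h_1\sigma$, $h_2\sigma$ and $(h_2\sigma)^{-1}$ for $M$ steps, exposing the arcs $j\to\sigma j$ as they are needed. At most $3sM$ arcs are exposed, and the new endpoint of each is uniform over at least $n-3sM$ indices. Say that a \emph{collision} occurs if a new endpoint is $0$ or lies in a cell already met.

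An unshared index in the interior of a walk has both of its arcs exposed, so it cannot be a new endpoint. The expected number of shared indices in the cells met is $O(1+MD/n)=O(\omega)$. Hence a collision has probability $O(M\omega/n)=O(\omega^2/D)$.

Without a collision the exposed arcs form a tree on the cells. A forward walk and a backward walk then never meet outside $I_a$. Two forward walks reach the same cell only by using the same arcs. With $j_k=\sigma(h_1\sigma)^{k-1}i$, the inner sum in \eqref{eq:BB} is then
\begin{equation}\label{eq:walk}
\sum_{i\in I_a}\zeta_i^2\sum_{k=1}^M\ind(h_1\text{ and }h_2\text{ agree at }j_1,\dots,j_{k-1})\,\zeta_{h_1j_k}\zeta_{h_2j_k}.
\end{equation}

Let $d\le2D$ be the number of indices at which $h_1$ and $h_2$ disagree, and let $\gamma=n^{-1}\sum_j\zeta_{h_1j}\zeta_{h_2j}$. The sequence $j_1,\dots,j_M$ is within $O(M/n)$ in total variation of a sample without replacement. Indeed, at each step only one further value is forbidden, and only one value returns the walk to $i$. So the $k$th term in \eqref{eq:walk} has mean $\gamma(1-d/n)^{k-1}+O(M/n+dM^2/n^2)$. The mean of \eqref{eq:BB} is therefore
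\begin{equation}\label{eq:mean}
\gamma\,\Big(\frac1n\sum_i\zeta_i^2\Big)\,\frac Dn\sum_{k=1}^M\Big(1-\frac dn\Big)^{k-1}+O(\omega^3/D).
\end{equation}
This is always $O(\omega)$. When $d/D$ is bounded below, $(D/n)\sum_k(1-d/n)^{k-1}=D/d+o(1)$.

For $\langle A,A\rangle$, take $\zeta=\mathbf 1$ and $h_1,h_2$ independent and uniform on $G$. Then $h_1^{-1}h_2$ has on average one fixed point in each cell, so $d/D\to1$.

For $\langle A^*,A^*\rangle$, take $\zeta$ random and $h_1,h_2$ independent and uniform on $G_\zeta$. Then $d/2$ is $\mathrm{Bin}(m,1/2)$, so $d/D\to1/8$. Also $\gamma=n^{-1}\sum\zeta_i^2\to2$.

By Chebyshev's inequality, any fixed deviation from these limits has probability $O(1/D)$. So the two means tend to $1$ and to $2\cdot2\cdot8=32$.

\paragraph{The mean of $\langle A^*,R\rangle$.}
We have $R_{ab}=\sum_{i'\in I_a}\sum_{j'\in I_b}\zeta_{i'}\zeta_{j'}\varrho(U_{i'},U_{j'})$, where
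\[
\varrho(u,u')=\iint\ell_\theta(u,v)\Sigma(v,v')\ell_\theta(u',v')\,dv\,dv' .
\]
The function $\varrho$ is centred and uniformly Lipschitz, and $\int\varrho(u,u)\,du\to\|\Sigma\|^2$.

Fix $\zeta$, $h\in G_\zeta$, $i\in I_a$ and $k\le M$. Expose the first $k$ arcs of the $h\sigma$-walk from $i$. Suppose there is no collision, and that the walk ends at $j\in I_b$ with $\zeta_j\ne0$, so that $hj=j$. The exposed arcs form disjoint chains, and $i$ and $j$ are the only members of $I_a\cup I_b$ on them. These two lie on the same chain exactly when $h$ fixes $j_1,\dots,j_{k-1}$.

Given the exposed arcs, the chains and the remaining indices appear in uniformly random order. The order statistics of $U$ are independent of $\sigma$. So $(U_{i'},U_{j'})$ can be coupled, with mean error $O(M/n+n^{-1/2})$, to two equal uniform variables if $i'$ and $j'$ lie on one chain, and to two independent uniform variables otherwise. The conditional mean of $R_{ab}$ is thus
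\[
\zeta_i\zeta_j\,\ind(h\text{ fixes }j_1,\dots,j_{k-1})\int\varrho(u,u)\,du+O(M/n+n^{-1/2}).
\]
Multiply by $\zeta_i\zeta_jD/n^2$ and sum over $i$ and $k$. The errors, including those from collisions, total $O(\omega^3/D+\omega n^{-1/2})=o(1)$. The main term has mean $\int\varrho(u,u)\,du$ times \eqref{eq:mean}, with $h_1=h$ and $h_2$ the identity. Its average over $\zeta$ and $h$ tends to $32\|\Sigma\|^2$. This proves (i) and (ii).

\paragraph{Proof of (iii).}
Fix $N$ and $\Omega$, and let $\sigma_0$ be a full cycle compatible with $N$. For independent uniform $h,h'\in G$, the permutation $h\sigma_0h'$ is uniform on $G\sigma_0G$. Compute $A^*$ from this permutation and an independent $\zeta$. Its mean is $A$, because $G_\zeta\subset G$ and $E\zeta_i\zeta_j=1$ for $i\ne j$. The $\zeta_j$ and the restrictions of $h,h'$ to the cells are independent. The bounded differences found above apply to them, so $|\langle\Omega,A^*-A\rangle|>\epsilon$ has probability at most \eqref{eq:mcd}.

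The true conditional law of $\sigma$ is obtained by conditioning $h\sigma_0h'$ to be a full cycle. Let $p_N$ be the probability of that event. It suffices to show that $P_0(p_N\le D^{-2})\to0$.

Let $q\le2D$ be the number of shared indices. A cycle of $h\sigma_0h'$ that avoided them would be a proper cycle of $\sigma_0$, which is impossible. The number of permutations of $\{0,\dots,n\}$ all of whose cycles meet a given set of size $q$ is $q!\cdot q(q+1)\cdots n=q\,n!$. So the double cosets that contain a full cycle have total size at most $q\,n!$. There are $n!$ full cycles, and hence $P_0(p_N\le D^{-2})\le qD^{-2}\le2/D$. \qed

\section{Proof of Lemma \ref{lem:clt}}

Recall that $\theta^2=O(\sqrt D/n)=O(D^{-1/2})$ and $M=O(\omega n/D)$. Since $\Sigma$ is centred, $E\Sigma(V_a,V_b)=\theta^2R_{ab}+O(|\theta|^3)$. Therefore
\[
E\Lambda(\Omega)=\kappa_n^2\langle\Omega,R\rangle+O(|\theta|^5nM),
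\]
and the error is $O(\omega|\theta|)=o(1)$. The linear part of the Hoeffding decomposition of $\Lambda(\Omega)$ has variance $O(\theta^6nM^2)=O(\omega^2/\sqrt D)$.

The degenerate part is $\sum_{a<b}W_{ab}$, with $W_{ab}=\theta^2\Omega_{ab}\big(\Sigma(V_a,V_b)+O(|\theta|)\big)$. Its variance tends to $x\mu^2$, which settles the case $x=0$. For $x>0$ we use de Jong's theorem \cite[Proposition 3.2]{dJ}. It states that such a degenerate sum is asymptotically normal if each of
\[
\sum EW_{ab}^4,\qquad \sum EW_{ab}^2W_{ac}^2,\qquad \sum EW_{ab}W_{bc}W_{cd}W_{da},
\]
taken over distinct indices, is of smaller order than the squared variance. Since $\Omega$ is sparse, each sum is $O(\theta^8nM^3)=O(\omega^3/D)$. \qed

\end{document}
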